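# Linearized Ensembles under Cross-Entropy Can Approximate Any Contraction of a Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized ensembles estimate the uncertainty of a trained network by refitting its linearization from Gaussian perturbations of the weights. Under the squared loss they sample a Gaussian process (GP) posterior with the empirical Neural Tangent Kernel (NTK). Wilson et al. (2025) ask what they sample under cross-entropy. We determine, up to closure, all possible limit laws of the centered test logits, for full-batch gradient descent with a small constant step and a full-row-rank Jacobian. Each is the sum of NTK-GP posterior noise and an independent, suitably scaled, 1-Lipschitz image of a Gaussian. Conversely, for any accuracy, a single binary dataset with sufficiently large features approximates *every* such law. The kernel and labels stay fixed, and only the confidence of already correct training predictions varies. The proof shows that gradient descent on one separable logistic regression can approximately compute any nonexpansive map of its initialization. For one test logit with zero GP posterior variance, we also find the sharp dependence on the feature norm $\rho\ge1$: the worst-case normalized quantile error is $\Theta(1/\rho)$, however many parameters and examples are used.

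## 1 Introduction

Post-hoc uncertainty estimates are easier to trust when one knows which distribution they sample. The NUQLS method of Wilson et al. (2025) comes with such a guarantee. It linearizes a trained network, perturbs the weights with Gaussian noise, and refits each copy by gradient descent. Suppose the Jacobian has full row rank and the loss is smooth, strictly convex and attains its minimum. The ensemble is then Gaussian, with the posterior covariance of a noise-free NTK-GP.

Cross-entropy has no minimizer in this setting, so the guarantee does not cover classification. Wilson et al. report strong classification results, and leave open both the distribution of the ensemble and its relation to a posterior. One might hope for a different GP, a tempered softmax posterior, or at least a variance formula in terms of the kernel and labels. We show that none of these holds in general, and identify what does.

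**Contributions.** All results concern full-batch gradient descent with step below the inverse smoothness constant, under the full-row-rank assumption.

1. The centered test logits converge, and their law lies in an explicit class $\mathcal C(\Sigma_-,\Sigma_+)$. Here $\Sigma_-$ is the NTK-GP covariance given all training margins, and $\Sigma_+$ is the covariance given only the support vectors (Theorem 3.1).
2. A suitably constructed logistic regression approximately computes any prescribed 1-Lipschitz map of a block of its initial parameters (Theorem 3.3).
3. As a result, the class cannot be reduced. To any given accuracy, one kernel with sufficiently large features realizes all of it (Theorem 3.4).
4. For one test logit with $\Sigma_-=0$ and $\Sigma_+=1$, the closure of the laws attainable with features of norm at most $\rho\ge1$ approximates the class with worst-case quantile error between $1/(400\rho)$ and $10/\rho$ (Theorem 3.6).

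**Remark 1.1 (Why Centered Logits).** All ensemble members diverge in the same max-margin direction. At a test point where this direction favors a unique class, the variance of the softmax output therefore tends to zero. The spread that survives in the limit is that of the logits about their mean.

**Notation.** The orthogonal projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$. Norms are Euclidean or spectral, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The vectors $g,g',z$ are independent standard Gaussians, and $\Phi$ is the standard normal distribution function. We write $W_2$ and $W_\infty$ for Wasserstein distances. On the line, $W_\infty$ is the largest difference between corresponding quantiles.

## 2 Background

**Linearized Ensembles.** Let $f(\theta,x)\in\mathbb R^c$ be the logits of a network with trained weights $\widehat\theta\in\mathbb R^p$ and Jacobian $J(x)$ at $\widehat\theta$. Write $\theta=\widehat\theta+\gamma w$, where $\gamma>0$ is the perturbation scale. For an example $(x_i,y_i)$ and a class $j\ne y_i$, define the *feature* and *offset*
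$$a_{ij}=\gamma J(x_i)^\top(e_{y_i}-e_j),\qquad b_{ij}=f_{y_i}(\widehat\theta,x_i)-f_j(\widehat\theta,x_i).$$
The linearized loss and an ensemble member are
$$L(w)=\sum_i\log\Big(1+\sum_{j\ne y_i}e^{-b_{ij}-\langle a_{ij},w\rangle}\Big),\qquad w_0=z,\quad w_{k+1}=w_k-\eta\nabla L(w_k). \tag{1}$$
A *binary* instance has a single logit and labels $\pm1$. Each example then has one feature $a_i=\gamma y_i\nabla_\theta f(\widehat\theta,x_i)$ and one offset $b_i=y_if(\widehat\theta,x_i)$.

We make two standing assumptions:

- The features are linearly independent, as they are when the training Jacobian has full row rank.
- The step satisfies $0<\eta<1/\beta$, where $\beta=\sup_w\|\nabla^2L(w)\|$.

By independence, changing the offsets only translates $L$, so it leaves $\beta$ unchanged. Each gradient step is 1-Lipschitz.

An instance has *scale at most $\rho$* if all features have norm at most $\rho$. Binary offsets are *$\varepsilon$-confident* if all $b_i\ge\log(1/\varepsilon)$. The trained model then gives every training label probability at least $1-\varepsilon$.

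**Support Vectors and Gaussian Processes.** Let $\bar w$ minimize $\|w\|$ subject to $\langle a_{ij},w\rangle\ge1$ for all $i$ and $j\neq y_i$. It is a unique nonnegative combination of the features, and those with positive coefficient are the *support vectors*. Let $\mathcal R$ be the span of all features and $\mathcal V\subseteq\mathcal R$ the span of the support vectors.

Fix $m$ test logits, and let the rows of $A\in\mathbb R^{m\times p}$ be their gradients multiplied by $\gamma$. Set
$$\Sigma_-=AP_{\mathcal R^\perp}A^\top,\qquad \Sigma_+=AP_{\mathcal V^\perp}A^\top,\qquad \Delta=\Sigma_+-\Sigma_-\succeq0 .$$
For a binary instance with empirical NTK $K$, we have $\Sigma_-=\gamma^2(K_{**}-K_{*X}K_{XX}^{-1}K_{X*})$, the covariance in Wilson et al.'s theorem. The same formula restricted to the support vectors gives $\Sigma_+$. Neither matrix depends on the offsets.

**Lipschitz Networks.** We use the following theorem of Goujon (2026, Theorem 1). Every 1-Lipschitz map $\mathbb R^d\to\mathbb R^m$ can be approximated uniformly on compact sets by feedforward ReLU networks, with biases, whose weight matrices all have spectral norm at most one.

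**Related Works.** The closest results are those of Soudry et al. (2018) on the implicit bias of logistic regression and of Plenk et al. (2026) on classification ensembles with a finite optimum. Appendix B compares them with ours.

## 3 The Attainable Laws

### 3.1 Motivation and High-level Overview

The squared loss erases the initialization along every feature. Cross-entropy erases it along the support vectors, but an example far from the margin pushes the parameters by only a finite total amount. The question is what these finite pushes can accomplish together.

Suppose first that we could switch examples on and off during training. A *program* on $\mathbb R^D$ consists of directions $v_1,\dots,v_N\in\mathbb R^D$ and *controls* $\varphi_i:[0,\infty)\to[0,\infty)$, each a step function with bounded support. Its *endpoint map* sends $\xi(0)$ to $\xi(\infty)$ under
$$\dot\xi=\sum_{i=1}^N\frac{\varphi_i(t)}{\varphi_i(t)+e^{\langle v_i,\xi\rangle}}\,v_i. \tag{2}$$
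This is logistic gradient flow with time-dependent offsets $-\log\varphi_i(t)$. Let $\mathcal P_\rho(\mathbb R^D)$ be the pointwise closure of the endpoint maps with all $\|v_i\|\le\rho$. Its members are 1-Lipschitz, and it is closed under composition.

The loss (1) has no switches, but its support vectors can supply them. We arrange them in groups called *timers*, where the margin of group $j$ grows by almost exactly $\log(1+t/t_j)$ in time $t=\eta k$. Each remaining example, called a *gate*, reads a linear combination of these margins. Such combinations approximate arbitrary controls, so a fixed dataset can run any program.

### 3.2 Theoretical Analysis

All proofs are in Appendix A. For $0\preceq\Sigma_-\preceq\Sigma_+$, let $\mathcal C(\Sigma_-,\Sigma_+)$ be the $W_2$-closure of the laws of
$$\Sigma_-^{1/2}g+\Delta^{1/2}\big(F(g')-\mathbb EF(g')\big), \tag{3}$$
where $d$ is arbitrary and $F:\mathbb R^d\to\mathbb R^m$ is 1-Lipschitz. We begin with what holds for every dataset.

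**Theorem 3.1 (Limit Law).** *Under the standing assumptions, for any number of classes, $A(w_k-\mathbb Ew_k)$ converges almost surely and in $L^2$. The law $\mu_\infty$ of the limit belongs to $\mathcal C(\Sigma_-,\Sigma_+)$. In particular, $\Sigma_-\preceq\operatorname{Cov}(\mu_\infty)\preceq\Sigma_+$.*

When every feature is a support vector, this recovers the GP law $\mathcal N(0,\Sigma_-)$. The converse of Theorem 3.1 rests on the following construction.

**Proposition 3.2 (Simulation).** *Let $\rho>0$, $\varepsilon\in(0,1)$ and $\Pi_1,\dots,\Pi_M\in\mathcal P_\rho(\mathbb R^D)$. There are a time $t_*$ and binary features of norm at most $\rho$ that form a basis of some $\mathbb R^p\supseteq\mathbb R^D$, satisfy $\mathcal V\perp\mathbb R^D$, and have the following property. For each $q\le M$ there are $\varepsilon$-confident offsets such that, with $P=P_{\mathbb R^D}$,*
$$\mathbb E\|Pw_k(z)-\Pi_q(Pz)\|^2\le\varepsilon^2\qquad\text{for all }\eta\in(0,1/\beta)\text{ and }k\ge t_*/\eta.$$

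Programs can apply linear contractions, translations and softplus activations. Combined with Goujon's theorem, this gives universality.

**Theorem 3.3 (Logistic Regression Computes Every Contraction).** *Let $F_1,\dots,F_M:\mathbb R^d\to\mathbb R^m$ be 1-Lipschitz and let $\varepsilon\in(0,1)$. For all sufficiently large $\rho$, there are a time $t_*$, binary features of norm at most $\rho$ forming a basis of some $\mathbb R^p$, and coordinate projections $P_{\rm in},P_{\rm out}$ with $P_{\rm out}\mathcal V=\{0\}$, with the following property. For each $q\le M$ there are $\varepsilon$-confident offsets such that*
$$\mathbb E\|P_{\rm out}w_k(z)-F_q(P_{\rm in}z)\|^2\le\varepsilon^2\qquad\text{for all }\eta\in(0,1/\beta)\text{ and }k\ge t_*/\eta.$$
*If the $F_q$ are affine, every $\rho>0$ is allowed.*

The Lipschitz constant cannot be raised, because $z\mapsto w_k(z)$ is 1-Lipschitz. Passing from maps to laws gives our main result.

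**Theorem 3.4 (One Kernel Realizes Every Law).** *Let $0\preceq\Sigma_-\preceq\Sigma_+$ be $m\times m$ matrices and let $\varepsilon\in(0,1)$. There are linearly independent binary features and a test matrix $A$, with exactly these two GP covariances, such that the following holds. For every $\mu\in\mathcal C(\Sigma_-,\Sigma_+)$ there are $\varepsilon$-confident offsets with*
$$W_2(\mu_\infty,\mu)\le\varepsilon\qquad\text{for all }\eta\in(0,1/\beta).$$
*The scale of the features depends on $\varepsilon$ and $\Sigma_\pm$. If only the laws $\mathcal N(0,\Sigma)$ with $\Sigma_-\preceq\Sigma\preceq\Sigma_+$ are required, the scale can be at most any prescribed $\rho>0$.*

Large features are necessary in general, even with unlimited data, because the trained prediction is smooth in the initialization.

**Lemma 3.5 (Dimension-Free Smoothness).** *For an instance of scale at most $\rho$, any unit vector $u$ and any $k$, the function $\psi(z)=\langle u,w_k(z)\rangle$ satisfies $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|_{\rm HS}\le2\rho$ everywhere.*

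Let $\mathcal A_\rho$ be the $W_2$-closure of the limit laws of all instances of scale at most $\rho$ with $m=1$, $\Sigma_-=0$ and $\Sigma_+=1$. Any number of classes and any admissible step are allowed.

**Theorem 3.6 (Sharp Resolution for One Logit).** *For every $\rho\ge1$,*
$$\frac1{400\rho}\ \le\ \sup_{\mu\in\mathcal C(0,1)}\ \inf_{\nu\in\mathcal A_\rho}W_\infty(\mu,\nu)\ \le\ \frac{10}{\rho}.$$

If the test logit is rescaled so that $\Sigma_+=\rho^2$, matching the training features, this resolution is a constant number of logit units.

**Remark 3.7 (Realization by Trained Models).** Every binary instance arises from a model whose linearization is exact. For $f(\theta,x)=\langle\theta,x\rangle$, take $x_i=y_ia_i/\gamma$. By independence, any offsets are produced by some $\widehat\theta$. If the model may include a frozen additive term $f_0(x)$, we can instead set $\widehat\theta=(\lambda\gamma)^{-1}\sum_i a_i/(1+e^{b_i})$ and let $f_0$ match the offsets. Then $\widehat\theta$ exactly minimizes the training loss plus $\frac\lambda2\|\theta\|^2$, for any chosen $\lambda>0$.

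**The Punchline.** Under the squared loss, the kernel determines the centered ensemble. Under cross-entropy, it can leave everything in (3) undetermined. Applying Theorem 3.4 to the two extreme Gaussians gives a concrete consequence.

**Corollary 3.8 (No Variance Formula).** *Fix scalars $0\le\Sigma_-\le\Sigma_+$, a scale bound $\rho>0$ and $\varepsilon\in(0,1)$. Consider binary instances with these parameters and $\varepsilon$-confident offsets. Any rule that predicts $\operatorname{Var}(\mu_\infty)$ from the training and test Jacobians, the labels, $\gamma$ and $\eta$ has worst-case error at least $(\Sigma_+-\Sigma_-)/2$. By Theorem 3.1, the midpoint of the two GP variances attains this bound.*

## 4 Examples

### 4.1 Any Ranking of Test Points

Take $\Sigma_-=0$ and $\Sigma_+=I_m$, so that the NTK-GP posterior reports no uncertainty at any of the $m$ test points. By Theorem 3.4, one dataset of arbitrarily small scale approximates every vector of ensemble variances in $[0,1]^m$. It therefore produces all $m!$ rankings of the test points by logit variance. Each ranking comes from a model with the same kernel and with confidence at least $1-\varepsilon$ on every training label.

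### 4.2 Laws That Are Not Log-Concave Posteriors

A Gaussian prior and a log-concave likelihood give a log-concave law for the linearized logits. This covers softmax likelihoods at every temperature, as well as Laplace approximations. Log-concave laws form a weakly closed set.

With $\Sigma_-=0$ and $\Sigma_+=I$, the choice $F(t)=\max(t,0)$ in (3) gives a law with an atom of mass $1/2$. The choice $F(t)=(\cos t,\sin t)$ gives a law spread around a circle. Neither is log-concave. For small $\varepsilon$, the corresponding ensembles therefore stay a positive distance from every such posterior, after centering.

## 5 Conclusion

We have identified, up to closure, the limit laws of centered cross-entropy linearized ensembles under full-batch gradient descent. The NTK-GP posterior noise survives as an independent summand, and the support vectors give an upper bound on the covariance. Between these two, any contraction of a Gaussian can be approximated once the features are large enough.

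**Limitation.** The constructions are worst-case. They use many correlated examples, and we do not bound their number or claim that natural data behave this way. We do not treat mini-batches or momentum. The sharp rate in $\rho$ is proved only for one test logit with $\Sigma_-=0$.

## A Proofs

Let $p_{ij}(w)$ be the softmax probability of class $j$ on example $i$, and put $a_{iy_i}=0$. Differentiating (1) gives
$$\nabla L=-\sum_{i,j}p_{ij}a_{ij},\qquad \nabla^2L=\sum_i\sum_{j<l}p_{ij}p_{il}(a_{ij}-a_{il})(a_{ij}-a_{il})^\top. \tag{4}$$
We use repeatedly that pointwise convergence of 1-Lipschitz maps is locally uniform, and also holds in $L^2$ of the Gaussian measure.

### Proof of Theorem 3.1

**Step 1: support vectors receive infinite total weight.** This follows from convergence in direction (Soudry et al., 2018). We include a short argument that allows offsets and degenerate data.

Consider the trajectory from $z=0$ and write $L_k=L(w_k)$. The descent lemma gives $\nabla L(w_k)\to0$. Moreover,
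$$\|\bar w\|\,\|\nabla L\|\ge-\langle\bar w,\nabla L\rangle\ge\sum_i\sum_{j\ne y_i}p_{ij}.$$
Hence all wrong-class probabilities tend to zero, $L_k\to0$, and the right side is $(1+o(1))L_k$. By (4), the Hessian is $o(1)$ on the segment $[w_k,w_{k+1}]$. With $s_k=\log(1/L_k)\to\infty$, we obtain
$$s_{k+1}-s_k\ge\frac{L_k-L_{k+1}}{L_k}\ge(1-o(1))\frac{\eta\|\nabla L(w_k)\|^2}{L_k}\ge(1-o(1))\frac{\|w_{k+1}-w_k\|}{\|\bar w\|}.$$
Thus $\|w_k\|\le(1+o(1))\|\bar w\|s_k$, while $\langle a_{ij},w_k\rangle\ge s_k-O(1)$ for $j\ne y_i$. Every cluster point of $w_k/s_k$ solves the max-margin problem, so $w_k/s_k\to\bar w$. Comparing coefficients of the independent features shows that
$$\sum_kp_{ij}(w_k(0))=\infty\quad\text{for every support vector }a_{ij}. \tag{5}$$

**Step 2: differences converge.** Fix $z$ and set $d_k=w_k(z)-w_k(0)$. Then $d_{k+1}=(I-H_k)d_k$, where
$$H_k=\eta\int_0^1\nabla^2L(w_k(0)+sd_k)\,ds=\sum_\zeta h_{\zeta,k}\,\zeta\zeta^\top.$$
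Here $\zeta$ ranges over the finitely many differences in (4), $h_{\zeta,k}\ge0$, and $0\preceq H_k\preceq I$. Consequently,
$$\sum_\zeta h_{\zeta,k}\langle\zeta,d_k\rangle^2\le\|d_k\|^2-\|d_{k+1}\|^2. \tag{6}$$
Let $d_*$ be a cluster point, so that $\|d_k\|\downarrow\|d_*\|$. There are $r,C>0$ such that $\|\zeta\|\,|\langle\zeta,d_*\rangle|\le C\langle\zeta,d\rangle^2$ for all $\zeta$ whenever $\|d-d_*\|\le r$. This is trivial when $\langle\zeta,d_*\rangle=0$, and follows from continuity otherwise. If $\|d_k-d_*\|\le r$, then (6) gives
$$\|d_{k+1}-d_*\|\le\|d_k-d_*\|+\|H_kd_*\|\le\|d_k-d_*\|+C\big(\|d_k\|^2-\|d_{k+1}\|^2\big).$$
So $\|d_k-d_*\|+C(\|d_k\|^2-\|d_*\|^2)$ is nonincreasing once it falls below $r$. It tends to zero along a subsequence, and therefore $d_k\to d_*=:\Lambda(z)$.

**Step 3: the form of the limit.** Since $\|d_k\|\le\|z\|$, softmax probabilities change by a bounded factor along the segment defining $H_k$. Also $p_{iy_i}(w_k(0))\to1$. By (5), $\sum_kh_{\zeta,k}=\infty$ when $\pm\zeta$ is a support vector. Summing (6) then forces $\Lambda(z)\perp\mathcal V$.

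The gradient lies in $\mathcal R$ and depends only on $P_{\mathcal R}w$. Hence
$$\Lambda(z)=P_{\mathcal R^\perp}z+\Lambda(P_{\mathcal R}z).$$
The two terms are independent. The second is a 1-Lipschitz function of $P_{\mathcal R}z$ with values in $\mathcal R\cap\mathcal V^\perp$. Polar decomposition gives $AP_{\mathcal R\cap\mathcal V^\perp}=\Delta^{1/2}O$ with $\|O\|\le1$. Therefore $A(\Lambda-\mathbb E\Lambda)$ has the form (3), with $F=O\Lambda|_{\mathcal R}$.

The bound $\|d_k\|\le\|z\|$ gives convergence in $L^2$ and convergence of $\mathbb Ed_k$. The Gaussian Poincaré inequality gives $\operatorname{Cov}F(g')\preceq I$, which proves the covariance bounds. ∎

### Proof of Proposition 3.2

By approximation, we may assume that each $\Pi_q$ is the endpoint map of a program whose directions have norm strictly below $\rho$. Pool these programs into one list $v_1,\dots,v_N$. Begin the list with $D$ extra directions that form a basis of $\mathbb R^D$ and have norm $\rho/2$. For target $q$, every direction outside the $q$-th program has control zero. Let all controls vanish on $[t_*,\infty)$.

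Fix $\kappa\in(0,1/4)$, choose $r_0$ with $\mathbb P(\|Pz\|>r_0)\le\kappa/2$, and set
$$r_1=r_0+N\rho(t_*+1),\qquad C_0=\rho e^{\rho r_1}.$$

**Step 1: approximating the controls.** We claim that each control $\varphi$ is an $L^1[0,\infty)$ limit of functions
$$\widetilde\varphi(t)=e^{-b}\prod_j(1+t/t_j)^{-\lambda_j},\qquad\sum_j\lambda_j=2,\quad b\ge\log(1/\varepsilon), \tag{7}$$
with finitely many $t_j>0$ and real exponents $\lambda_j$.

First approximate $\varphi$ in $L^1$ by a positive continuous $\varphi^\circ$ that has $\varphi^\circ(0)<\varepsilon$ and equals a multiple of $(1+t)^{-2}$ for large $t$. In the variable $s=1/(1+t)$, the function $\chi=-\log((1+t)^2\varphi^\circ)$ extends continuously to $[0,1]$.

The constants and the functions $\log(1+\omega s)$, $|\omega|<1$, span a dense subspace of $C[0,1]$. Indeed, expanding in $\omega$ shows that a signed measure annihilating them annihilates every monomial. Approximate $\chi$ uniformly by some $\widetilde\chi$ in this span. Since
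$$1+\omega s=(1+\omega)\,\frac{1+t/(1+\omega)}{1+t},$$
the function $(1+t)^{-2}e^{-\widetilde\chi}$ is a product as in (7), with exponents summing to $2$. Its ratio to $\varphi^\circ$ is uniformly close to one, so its value $e^{-b}$ at zero is below $\varepsilon$. This proves the claim.

Apply the claim to each direction with its control in its own program. Use a common list of $t_j$, with $t_1=1$. When a direction should be switched off, keep its exponents $\lambda_{ij}$ and increase $b_i$. For each target we then have
$$C_0\sum_i\int_0^\infty|\widetilde\varphi_i-\varphi_i|\,dt\le\kappa/2, \tag{8}$$
with exponents that do not depend on the target.

**Step 2: the dataset.** Let $\delta>0$ be small. From now on, $O(\cdot)$ and $o(1)$ refer to $\delta\to0$. They may depend on the choices already made, but are uniform in $\eta$, in $k$, and in $z$ on the event $\mathcal E$ defined below.

For each $j$, put $n_j=\lceil\delta^{-3}/t_j\rceil$ and take vectors $\tau_{j1},\dots,\tau_{jn_j}$ with Gram matrix $\delta^2(I+\mathbf 1\mathbf 1^\top)$. Their average $\bar\tau_j$ satisfies
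$$\langle\tau_{jl},\bar\tau_j\rangle=\|\bar\tau_j\|^2=\delta^2(1+1/n_j).$$
For $i>D$ take a new unit vector $o_i$, and put $o_i=0$ for $i\le D$. The parameter space is the orthogonal sum of $\mathbb R^D$, the spans of the groups $(\tau_{jl})_l$, and the lines through the nonzero $o_i$. The examples are:

- *timers*, with feature $\tau_{jl}$ and offset $\log(1/\delta)$;
- *gates*, with feature $a_i=v_i+\sum_j\lambda_{ij}\bar\tau_j+\delta o_i$ and offset $b_i$.

These features form a basis. For small $\delta$ their norms are at most $\rho$, and the offsets are $\varepsilon$-confident.

The vector $\sum_j\bar\tau_j/\|\bar\tau_j\|^2$ is a positive combination of the timers. Its inner product is $1$ with each timer and $2$ with each gate. By the optimality conditions it equals $\bar w$. The support vectors are thus exactly the timers, and $\mathcal V\perp\mathbb R^D$.

By independence, there is a point at which all margins vanish. The Hessian there gives $\beta\ge\delta^2n_1/4\ge1/(4\delta)$, so every admissible step satisfies $\eta<4\delta$.

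Let $\mathcal E$ be the event that $\|Pz\|\le r_0$ and that all $|\langle\tau_{jl},z\rangle|$ and $\delta|\langle o_i,z\rangle|$ are at most $\sqrt\delta$. These are $O(\delta^{-3})$ Gaussians of variance at most $2\delta^2$. Hence $\mathbb P(\mathcal E)\ge1-\kappa$ for small $\delta$. We work on $\mathcal E$.

**Step 3: the timers keep time.** Let $p_{i,k}$ and $p_{jl,k}$ be the wrong-class probabilities of the gates and timers at step $k$. Put $\alpha_{i,k}=\eta\sum_{k'<k}p_{i,k'}$. Assume inductively that
$$\alpha_{i,k}\le1/\delta\quad\text{for all }i\text{ and all }k\le k_0. \tag{9}$$
This holds for $k_0=0$. Write $u_{jl,k}=\langle\tau_{jl},w_k\rangle$, so that $p_{jl,k}=\delta/(\delta+e^{u_{jl,k}})$. The update is
$$u_{jl,k+1}=u_{jl,k}+\eta\delta^2p_{jl,k}+\eta\delta^2\Big[\sum_{l'}p_{jl',k}+(1+1/n_j)\sum_i\lambda_{ij}p_{i,k}\Big]. \tag{10}$$
The bracket does not depend on $l$, and $u\mapsto u+\eta\delta^3/(\delta+e^u)$ is 1-Lipschitz. Thus $|u_{jl,k}-u_{jl',k}|\le2\sqrt\delta$ at all times. Define
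$$s_{j,k}=\eta\delta^2(1+1/n_j)\sum_{k'<k}\sum_lp_{jl,k'}\ge0.$$
Average (10) over $l$ and sum over steps. By (9), the gates contribute $O(\delta)$ in total. Therefore $u_{jl,k}=s_{j,k}+O(\sqrt\delta)$ for $k\le k_0$, and so $p_{jl,k}=\delta e^{-s_{j,k}}(1+O(\sqrt\delta))$. It follows that
$$s_{j,k+1}-s_{j,k}=\frac\eta{t_j}e^{-s_{j,k}}\big(1+O(\sqrt\delta)\big).$$
This increment is $O(\delta)$, so $e^{s_{j,k+1}}-e^{s_{j,k}}=(\eta/t_j)(1+O(\sqrt\delta))$. Summing gives
$$\langle\bar\tau_j,w_k\rangle=\log(1+\eta k/t_j)+O(\sqrt\delta),\qquad k\le k_0, \tag{11}$$
with a constant independent of $k_0$.

**Step 4: the gates run the program.** Put $\xi_k=Pw_k$. By (9), $\delta\langle o_i,w_k\rangle=O(\sqrt\delta)$. Together with (7) and (11), this gives, for $k\le k_0$,
$$\xi_{k+1}=\xi_k+\eta\sum_ip_{i,k}v_i,\qquad p_{i,k}=\frac{\varphi_{i,k}}{\varphi_{i,k}+e^{\langle v_i,\xi_k\rangle}},\qquad \varphi_{i,k}=\widetilde\varphi_i(\eta k)\big(1+O(\sqrt\delta)\big).$$
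Let $\xi_k^\circ$ be the Euler iterates of (2) with step $\eta$, started at $Pz$. They remain in the ball of radius $r_1$.

For fixed values $\varphi_{i,k}$, the update above is a gradient step on a convex function with smoothness at most $N\rho^2/4$. It is therefore 1-Lipschitz for small $\delta$. Also, $\varphi\mapsto\varphi/(\varphi+e^u)$ is $e^{-u}$-Lipschitz on $[0,\infty)$. Hence, for $k\le k_0+1$,
$$\|\xi_k-\xi_k^\circ\|\le C_0\,\eta\sum_{k'<k}\sum_i|\varphi_{i,k'}-\varphi_i(\eta k')|\le\kappa/2+o(1). \tag{12}$$
The last inequality uses (8). The Riemann sums converge because the integrands are piecewise continuous and $O((1+t)^{-2})$.

In particular $\|\xi_k\|\le r_1+1$, and so
$$\alpha_{i,k_0+1}\le e^{\rho(r_1+1)}\,\eta\sum_{k\le k_0}\varphi_{i,k}=O(1).$$
For small $\delta$ this is below $1/\delta$, which closes the induction. Thus (12) holds for all $k$.

**Step 5: mean square error.** For $\eta k\ge t_*$, convergence of Euler's method gives $\xi_k^\circ=\Pi_q(Pz)+o(1)$. So $Y=\|Pw_k(z)-\Pi_q(Pz)\|$ is at most $\kappa$ on $\mathcal E$ when $\delta$ is small.

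As a function of $z$ on the whole space, $Y$ is 2-Lipschitz and has median at most $\kappa$. Gaussian concentration gives $\mathbb EY^4\le C$ for an absolute constant $C$. By Cauchy–Schwarz, $\mathbb EY^2\le\kappa^2+\sqrt{C\kappa}$. This is at most $\varepsilon^2$ if $\kappa$ was chosen small enough. ∎

### Proof of Theorem 3.3

We first exhibit four kinds of maps in $\mathcal P_\rho$, for any $\rho>0$. Let $u$ be a unit vector.

*Translations.* Use the direction $\rho u$ and let its control tend to infinity. The vector field tends to the constant $\rho u$.

*Orthogonal projections.* The directions $\pm\rho u$, both with control $1$, give
$$\dot\xi=-\rho\tanh(\rho\langle u,\xi\rangle/2)\,u. \tag{13}$$
As the duration grows, the endpoint map tends to $P_{u^\perp}$. Compositions give the projection onto any linear subspace.

*Linear contractions.* Let $E_0$ be the inclusion of a coordinate block and let $\|W\|\le1$. Let $E_1$ send $y$ to $(Wy,(I-W^\top W)^{1/2}y)$, placed in two other blocks. Then $E_0$ and $E_1$ are isometries with orthogonal ranges. The isometries $E(\vartheta)=\cos\vartheta\,E_0+\sin\vartheta\,E_1$ satisfy $E(\vartheta)^\top E(\vartheta')=\cos(\vartheta-\vartheta')I$. Projecting successively onto their ranges at $\vartheta=j\pi/(2n)$, $j=0,\dots,n$, gives
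$$\cos^n(\pi/(2n))\,E_1E_0^\top\longrightarrow E_1E_0^\top.$$
The limit reads only the first block, and writes its image under $W$ into the second.

*Softplus.* Use the direction $\rho u$ with constant control $\varphi$ for time $1/(\rho^2\varphi)$. For $y=\rho\langle u,\xi\rangle$, the quantity $e^y+\varphi y$ increases by exactly $1$. As $\varphi\to0$, the coordinate along $u$ undergoes $t\mapsto\rho^{-1}\log(1+e^{\rho t})$, and the other coordinates are unchanged. This function is within $(\log2)/\rho$ of the ReLU.

By Goujon's theorem, each $F_q$ is within $\varepsilon/3$ in Gaussian $L^2$ of a ReLU network with weight norms at most one. For large $\rho$, replacing its ReLUs by the softplus changes it uniformly by at most $\varepsilon/3$. Give the $M$ networks a common input block, a common output block, and otherwise disjoint blocks. The four operations above evaluate the $q$-th softplus network by some $\Pi_q\in\mathcal P_\rho(\mathbb R^D)$. Now apply Proposition 3.2 with accuracy $\varepsilon/3$.

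Affine maps need no activation, so they place no condition on $\rho$. ∎

### Proof of Theorem 3.4

By Gaussian concentration, the laws (3) have uniformly bounded fourth moments. Hence $\mathcal C(\Sigma_-,\Sigma_+)$ is $W_2$-compact. Choose $F_1,\dots,F_M$ whose laws form an $\varepsilon/2$-net. Adding unused inputs gives them a common $d$.

Apply Theorem 3.3 with accuracy $\varepsilon/(2+2\|\Delta\|^{1/2})$. Append $m$ coordinates on which all training features vanish, and let $P_{\rm new}$ select them. Set
$$A=\Sigma_-^{1/2}P_{\rm new}+\Delta^{1/2}P_{\rm out}.$$
The new coordinates span $\mathcal R^\perp$, and $A$ vanishes on $\mathcal V$. The two GP covariances are therefore exactly $\Sigma_-$ and $\Sigma_+$.

The new coordinates never move, and centering does not increase $L^2$ distance. For the offsets belonging to $F_q$, the limit law is thus within $\varepsilon/2$ of the $q$-th net point.

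Finally, if $\Sigma_-\preceq\Sigma\preceq\Sigma_+$, then $(\Sigma-\Sigma_-)^{1/2}=\Delta^{1/2}O$ for some $\|O\|\le1$. The Gaussian laws therefore have a finite net given by linear contractions, for which every $\rho>0$ is allowed. ∎

### Proof of Lemma 3.5

The gradient bound follows from nonexpansiveness. Put $H_n=\eta\nabla^2L(w_n)$ and $U_n=\partial w_n/\partial z$, so that $U_0=I$ and $U_{n+1}=(I-H_n)U_n$. Define backward vectors by $q_k=u$ and $q_n=(I-H_n)q_{n+1}$. Since $H_n\preceq I-(I-H_n)^2$, telescoping gives
$$\sum_{n<k}U_n^\top H_nU_n\preceq I,\qquad\sum_{n<k}q_{n+1}^\top H_nq_{n+1}\le1. \tag{14}$$
Let $\mathbb E_{i,n}$ average over a class $j$ drawn with probabilities $p_{ij}(w_n)$. Put $\zeta=a_{ij}-\mathbb E_{i,n}a_{ij}$, so that $\|\zeta\|\le2\rho$. At $w_n$,
$$\nabla^2L=\sum_i\mathbb E_{i,n}\,\zeta\zeta^\top,\qquad\nabla^3L[q]=-\sum_i\mathbb E_{i,n}\,\langle\zeta,q\rangle\,\zeta\zeta^\top.$$
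The chain rule gives $\nabla^2\psi=-\eta\sum_{n<k}U_n^\top\nabla^3L(w_n)[q_{n+1}]U_n$. For any matrix $B$, Cauchy–Schwarz, $\|U_n\|\le1$ and (14) yield
$$\begin{aligned}|\langle B,\nabla^2\psi\rangle_{\rm HS}|&\le2\rho\,\eta\sum_{n<k}\sum_i\mathbb E_{i,n}\,|\langle\zeta,q_{n+1}\rangle|\,\|BU_n^\top\zeta\|\\&\le2\rho\Big(\sum_{n<k}q_{n+1}^\top H_nq_{n+1}\Big)^{1/2}\Big(\sum_{n<k}\operatorname{tr}\big(BU_n^\top H_nU_nB^\top\big)\Big)^{1/2}\\&\le2\rho\|B\|_{\rm HS}.\qquad∎\end{aligned}$$

### Proof of Theorem 3.6

**Upper bound.** For a 1-Lipschitz scalar $F$ and $s\geq0$, Gaussian isoperimetry (Borell, 1975) says that $\mathbb P(F\le y)\ge\Phi(t)$ implies $\mathbb P(F\le y+s)\ge\Phi(t+s)$. So the quantile function of $F(g')$, composed with $\Phi$, is 1-Lipschitz. This property passes to $W_2$ limits. Every $\mu\in\mathcal C(0,1)$ is therefore the law of $Q(g)$ for a nondecreasing 1-Lipschitz $Q:\mathbb R\to\mathbb R$.

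It suffices to find $\Pi\in\mathcal P_\rho(\mathbb R)$ such that $\Pi-Q$ takes values in an interval of length $10/\rho$. Proposition 3.2, with $A=P$, then places the centered law of $\Pi(g)$ in $\mathcal A_\rho$, at $W_\infty$ distance at most $10/\rho$ from $\mu$.

Rescaling space and time reduces the task to $\rho=1$. By Arzelà–Ascoli, it is enough to achieve $-5.5\le\Pi-Q\le4.5$ on an arbitrary interval $[-r,r]$.

The time-$t$ map of (13) is
$$G_t(x)=2\operatorname{arsinh}\big(e^{-t/2}\sinh(x/2)\big).$$
Compare it with the soft threshold $S_t(x)=\operatorname{sign}(x)(|x|-t)_+$. For $y\ge0$,
$$\sinh(y/2)\le e^{-t/2}\sinh\big((t+y)/2\big)\le\tfrac12e^{y/2}\le\sinh(y/2+e^{-y}).$$
The last step uses $\sinh(a+b)\ge\sinh a+b\cosh a$ for $a,b\ge0$. Thus $y\le G_t(t+y)\le y+2e^{-y}$. Since $G_t$ is odd and increasing,
$$|G_t(x)-S_t(x)|\le2e^{-|S_t(x)|}\qquad\text{for all }x\in\mathbb R,\ t\ge0. \tag{15}$$

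Translations are available, so assume $Q(-r)=0$, and redefine $Q$ to have slope one to the right of $r$. Take an integer $n>Q(r)$. For $j=0,\dots,n$, let $x_j$ be the first point of $[-r,\infty)$ at which $Q=j$. Then $x_{j+1}-x_j\ge1$.

Let $\widetilde Q$ be the continuous function that equals $j$ on $[x_j,x_{j+1}-1]$ for each $j<n$ and has slope one elsewhere. On $[-r,r]$ it satisfies $Q-1\le\widetilde Q\le Q$.

Up to a final translation, $\widetilde Q$ is a composition of $n$ maps $x\mapsto S_t(x-x')$. The $j$-th of these collapses the current image of the $j$-th flat interval to $0$. The later maps are 1-Lipschitz and send $0$ to $j$. So the image of $x$ just after the $j$-th map has absolute value at least $|\widetilde Q(x)-j|$.

Let $\Pi\in\mathcal P_1(\mathbb R)$ be the same composition with each $S_t$ replaced by $G_t$. Each $G_t$ is 1-Lipschitz, so telescoping and (15) give
$$|\Pi(x)-\widetilde Q(x)|\le2\sum_{j\in\mathbb Z}e^{-|\widetilde Q(x)-j|}\le2\,\frac{1+e^{-1}}{1-e^{-1}}<4.5.$$
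This proves the upper bound.

**Lower bound.** Let $\mu$ be the centered law of $g_+=\max(g,0)$, and put $h=1/(400\rho)$. Suppose that $W_\infty(\mu,\nu)<h$ for some $\nu\in\mathcal A_\rho$.

In an instance with $\Sigma_+=1$, the vector $u=P_{\mathcal V^\perp}A^\top$ has norm one, and $A\Lambda=\langle u,\Lambda\rangle$ by the proof of Theorem 3.1. Lemma 3.5 therefore provides smooth functions $\psi_n$ of standard Gaussian vectors, with
$$\|\nabla\psi_n\|\le1,\qquad\|\nabla^2\psi_n\|_{\rm HS}\le2\rho,$$
whose laws converge to $\nu$ shifted by $\mathbb Eg_+$. By the portmanteau theorem,
$$\mathbb P(\psi_n\le-h)\to0,\qquad\liminf\mathbb P(\psi_n<h)\ge\frac12,\qquad\liminf\mathbb P(\psi_n>3h)\ge\frac12-\frac{4h}{\sqrt{2\pi}}\ge\frac14. \tag{16}$$

We first show that the gradient is usually small where $\psi_n\le3h$. Put $s=1/(4\rho)$ and $T_n(z)=z-s\nabla\psi_n(z)$. This is a diffeomorphism, because $\|s\nabla^2\psi_n\|\le1/2$. By a change of variables and Gaussian integration by parts, the relative entropy of the law of $T_n(z)$ with respect to that of $z$ is
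$$\mathbb E\Big[\tfrac{s^2}2\|\nabla\psi_n\|^2-s\operatorname{tr}\nabla^2\psi_n-\log\det(I-s\nabla^2\psi_n)\Big]\le\tfrac{s^2}2+4s^2\rho^2\le1.$$
Here we applied $-x-\log(1-x)\le x^2$, valid for $|x|\le1/2$, to each eigenvalue.

For any set $\mathcal B$ of Gaussian measure in $(0,1)$, data processing now gives
$$\mathbb P(T_n(z)\in\mathcal B)\le\frac{1+\log2}{\log(1/\mathbb P(z\in\mathcal B))},$$
and null sets remain null. By (16), $\psi_n(T_n(z))>-h$ with probability tending to one. Taylor's theorem also gives
$$\psi_n(T_n(z))\le\psi_n(z)-\frac3{16\rho}\|\nabla\psi_n(z)\|^2.$$
Outside an event of vanishing probability, we conclude that
$$\psi_n\le3h\quad\Longrightarrow\quad\|\nabla\psi_n\|^2\le64\rho h/3. \tag{17}$$

Let $\chi_n$ be $\psi_n$ clipped to $[h,3h]$. For a Lipschitz function $\chi$ and an independent copy $z'$ of $z$, the Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb E|\chi(z)-\chi(z')|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\chi\|.$$
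Apply it to $\chi_n$. By (16), the lower limit of the left side is at least $2\cdot2h\cdot\frac12\cdot\frac14=h/2$. Also by (16), $\limsup\mathbb P(h\le\psi_n\le3h)\le4h/\sqrt{2\pi}$. Together with (17) and $\|\nabla\psi_n\|\le1$, this bounds the upper limit of the right side by $2h\sqrt{64\rho h/3}$.

Hence $\rho h\ge3/1024$, which contradicts $\rho h=1/400$. ∎

## B Related Works: Further Details and Discussions

### B.1 Ensemble Framework

Obtaining posterior samples by optimizing from random initializations is the sample-then-optimize principle of Matthews et al. (2017). He et al. (2020), Antorán et al. (2022) and Wilson et al. (2025) develop related samplers for wide or linearized networks, all with Gaussian targets.

Plenk et al. (2026) treat cross-entropy in wide networks when regularization or label smoothing provides a finite optimum. They express the ensemble through an inverse map and compare a Gaussian approximation of it with the Laplace posterior. Our results concern hard labels without regularization, as in NUQLS. No optimum exists there, and the limit depends on the whole trajectory.

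### B.2 Implicit Bias

Soudry et al. (2018) prove convergence to the max-margin direction. For generic data whose support vectors span all examples, they also identify the limiting residual, which forgets the initialization within that span. Under full row rank, their spanning condition means $\mathcal V=\mathcal R$. Theorem 3.3 shows that, without it, the dependence on the initialization can approximate any nonexpansive map.

Xiao and Jia (2026) describe logistic trajectories from large initializations for a given dataset. Proposition 3.2 goes in the opposite direction, building a dataset for a prescribed evolution. Step 2 of the proof of Theorem 3.1 is in the tradition of convergence theorems for products of contractions (Amemiya and Ando, 1965; Elsner et al., 1990).

### B.3 Lipschitz Approximation and Gaussian Analysis

The universality of spectrally constrained ReLU networks is due to Goujon (2026). Murari et al. (2026) give another proof and cover further architectures. In those works the layers and their order are chosen freely, whereas here they must all arise from gradient descent on one fixed convex loss. We use their result only for the nonaffine cases of Theorems 3.3 and 3.4. Rotating a subspace through many nearby projections is the classical Zeno device, and a nonlinear version appears in Goujon's proof.

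Lemma 3.5 uses the control of third derivatives by second derivatives familiar from Bach (2010). The entropy calculation in Theorem 3.6 is a finite-dimensional form of the Gaussian change of variables of Ramer (1974).
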